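# Reversibility and Universality of Fictitious Play on Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fictitious Play (FP) converges in every two-player zero-sum game. We ask which communication networks preserve this guarantee. In our model, identical agents share one antisymmetric payoff matrix, and each responds to a weighted average of its neighbours' past play.

For strongly connected networks in which no two agents use the same weights, we prove a dichotomy. If the weight matrix is a reversible Markov chain, continuous time FP converges in every such game, by a classical argument. Otherwise FP is *universal*: for any vector field pointing into a ball, some finite zero-sum game makes a linear image of the agents' states move along that field for all time, with arbitrarily small relative error in the velocity. This happens from an open set of initial states, under every tie-breaking rule, and after small perturbations of the payoffs and weights. If some agents do use the same weights, the same test decides universality once they have been merged.

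In particular, three identical agents on a triangle, with an arbitrarily small clockwise bias in their attention, can cycle or behave chaotically in a zero-sum game.

## KEYWORDS

Fictitious Play, Network Aggregative Games, Zero-Sum Games, Reversible Markov Chains, Chaos

## 1 INTRODUCTION

Learning is best understood in zero-sum games, where Fictitious Play converges in both discrete and continuous time [9, 15]. In a large population, however, an agent often sees only a weighted average of a few neighbours. Hussain and Belardinelli [12] modelled this as FP on a Network Aggregative (NA) game. They proved convergence when the payoffs of all agents sum to zero, and a no-regret property for general payoffs. They also observed cycles numerically, and asked what structure the long-run behaviour has and which games make it unpredictable.

Their zero-sum hypothesis constrains the payoffs and the weights jointly. It can fail even when every encounter is zero-sum, because two neighbours may give their encounter different weights. A designer who chooses the network may not know which game will be played on it. This suggests a question about the network alone:

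*On which networks does Fictitious Play converge in every zero-sum game, and what can it do on the others?*

**Model and Contributions.** All agents have the same actions and the same antisymmetric payoff matrix. They differ only in their rows of the weight matrix $W$.

Our main result (Theorem 1) gives a complete answer for strongly connected networks with distinct rows. FP converges in all such games if and only if $W$ is reversible, and on every other network it can approximate arbitrary dynamics. The network is fixed in advance. It may have three agents and be arbitrarily close to reversible. Theorem 1 also decides universality when rows coincide. As consequences, we obtain robust non-convergence and robust chaos, and show that almost every weighting of a connected undirected graph with a cycle is universal.

The proof has two parts. First, an unbalanced cycle lets agents with *different* roles integrate any differential equation. Second, identical agents must choose different roles and keep them, although each is free to imitate any other. Static zero-sum incentives cannot always achieve this (Remark 2). We use the unbalanced cycle to sustain a fast oscillation on every two-way edge. These oscillations reward both endpoints, and let us pay each agent for reporting its own row of $W$.

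**Related Work.** **Network games** of aggregative type were introduced in [14]. Ewerhart and Valkanova [6] prove that FP converges in zero-sum networks, and give a triangle of conflicts with unequal stakes on which it does not. The closest result to ours is due to Ghosh [8, Section 4.2]. He shows that best-response dynamics converge in all concave conflict games on a network exactly when the stakes have equal products in both directions around every cycle and the adjustment speeds satisfy a further condition. A cycle condition has therefore appeared before, for players with individually specified payoffs. We show that it remains necessary for identical agents in a single finite game, and that its failure permits arbitrary dynamics. Vojnović [19] uses a shared preference kernel and reversible weights to prove uniqueness of a regularised equilibrium. Cai and Daskalakis [4] show that equilibria of networks of strictly competitive games are PPAD-hard to compute, with the network as part of the input.

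**Complex learning dynamics** are well known in general-sum games, where FP can cycle [16] or be chaotic [18]. Andrade, Frongillo and Piliouras [1] show that the replicator dynamic in unrestricted matrix games approximates arbitrary dynamical systems. Our construction borrows three ideas from elsewhere: the ring with asymmetric couplings of Hatano and Nelson [10], approximation of flows by recurrent networks [7], and Brier's quadratic scoring rule [3].

## 2 PRELIMINARIES

### 2.1 Network Aggregative Games

A *network* on agents $\mathcal N=\{1,\dots,N\}$ is a row-stochastic matrix $W=(w^{\mu\nu})$, with rows $w^\mu$. A *state* $\alpha=(\alpha^\mu)_{\mu\in\mathcal N}$ assigns to each agent a mixed strategy on a common set of $n$ actions. The *reference* of agent $\mu$ is $\sigma^\mu=\sum_\nu w^{\mu\nu}\alpha^\nu$. Given a payoff matrix $A$, the strategy $x$ earns $x\cdot A\sigma^\mu$.

**Definition 1 (Equilibrium).** A strategy $x$ is an *$\eta$-best response* to $\sigma$ if $x\cdot A\sigma\ge\max_i(A\sigma)_i-\eta$. The *gap* of agent $\mu$ is
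$$g^\mu(\alpha)=\max_i(A\sigma^\mu)_i-\alpha^\mu\cdot A\sigma^\mu .$$
A state is an *$\eta$-equilibrium* if all gaps are at most $\eta$, and an *equilibrium* if all gaps vanish.

Without self-loops, the equilibria are exactly the Nash equilibria.

**Definition 2 (Reversibility and reduction).** The network is *reversible* if some positive probability vector $\pi$ satisfies $\pi_\mu w^{\mu\nu}=\pi_\nu w^{\nu\mu}$ for all $\mu,\nu$.

Two agents are *twins* if their rows are equal. To *merge* $\mu'$ into its twin $\mu$, add column $\mu'$ to column $\mu$, and then delete row and column $\mu'$. The *reduction* $\bar W$ is obtained by merging, in any fixed order, until no twins remain.

**Example 1.** For $p\in[0,1]$, the triangle
$$W_p=\begin{bmatrix}0&p&1-p\\1-p&0&p\\p&1-p&0\end{bmatrix}$$
has no twins, and is reversible only for $p=1/2$.

### 2.2 Continuous Time Fictitious Play

In continuous time FP on an NA game (NA-CTFP), $\alpha^\mu$ is the average of agent $\mu$'s play up to time $t\ge1$. The current play $m^\mu$ is a best response to $\sigma^\mu$. We use the clock $\tau=\log t$ and allow errors.

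**Definition 3 (Paths).** An *$\eta$-path*, on a finite or infinite time interval, is a curve
$$\alpha(\tau)=e^{-\tau}\alpha(0)+\int_0^\tau e^{\tau'-\tau}m(\tau')\,d\tau', \tag{1}$$
where $m$ is measurable and each $m^\mu(\tau)$ is an $\eta$-best response to $\sigma^\mu(\tau)$ for almost all $\tau$. Thus $\dot\alpha=m-\alpha$, and the NA-CTFP paths are the $0$-paths.

**Remark 1.** Fix $\eta>0$. By continuity of the payoffs, each of the following produces $\eta$-paths:

- NA-CTFP after a sufficiently small change to $W$ and to each agent's payoff matrix;
- playing the expected best response to a reference corrupted by sufficiently small Gaussian noise;
- discrete time FP, interpolated and continued from a sufficiently long history;
- the *logit dynamic* $m^\mu_i\propto\exp((A\sigma^\mu)_i/\theta)$, when $\theta\log n\le\eta$. □

Let $D$ be the closed unit ball of $\mathbb R^d$. A continuous field $F:D\to\mathbb R^d$ is *inward* if $z\cdot F(z)<0$ whenever $|z|=1$.

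**Definition 4 (Universality).** A *simulation* of $F$ on $W$ with accuracy $\varepsilon$ consists of an antisymmetric matrix $A$, a linear map $Z$ from states to $\mathbb R^d$, numbers $\delta,\eta>0$ and a relatively open set $U$ of states, such that:

- **(U1)** along every $\eta$-path starting in $U$, the curve $z=Z\alpha$ stays in $D$ and satisfies $|\dot z-\delta F(z)|\le\delta\varepsilon$ almost everywhere;
- **(U2)** some continuous map $E:D\to U$ satisfies $|ZE(z)-z|<\varepsilon$ for all $z\in D$.

The network is *universal* if it has a simulation for every $d$, every inward $F$ and every $\varepsilon\in(0,1)$.

### 2.3 Assumptions

**Assumption 1.** $W$ is irreducible, that is, the network is strongly connected. Self-loops and one-way edges are allowed.

**Assumption 2.** All agents share one payoff matrix, and $A=-A^\top$. From now on, "game" means a game of this kind.

Kolmogorov's criterion [13, Section 1.5] says that an irreducible $W$ is reversible if and only if every closed walk has the same product of weights in both directions. An irreversible network therefore has an *unbalanced cycle*: a closed walk $\mu_1,\dots,\mu_\ell,\mu_{\ell+1}=\mu_1$, necessarily with $\ell\ge3$, such that
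$$\prod_j w_j^+>\prod_j w_j^-,\qquad w_j^+=w^{\mu_j\mu_{j+1}},\quad w_j^-=w^{\mu_{j+1}\mu_j}. \tag{2}$$

## 3 CONVERGENCE OF FICTITIOUS PLAY ON REVERSIBLE NETWORKS

On a reversible network the $\pi$-weighted payoffs sum to zero, so the known Lyapunov argument [6, 9, 11] applies. We include it for completeness.

**Proposition 1.** *If $W$ is reversible, then in every game and along every NA-CTFP path,*
$$\sum_\mu\pi_\mu g^\mu(\alpha(\tau))=e^{-\tau}\sum_\mu\pi_\mu g^\mu(\alpha(0)).$$
*Hence the gaps are $O(1/t)$, and the path converges to the set of equilibria.*

*Proof.* Reversibility and antisymmetry give, for every state $x$,
$$\sum_{\mu,\nu}\pi_\mu w^{\mu\nu}\,x^\mu\cdot Ax^\nu=0. \tag{3}$$
The weighted gap therefore equals $H=\sum_\mu\pi_\mu\max_i(A\sigma^\mu)_i$. For almost every $\tau$, the Lipschitz function
$$\tau'\mapsto\max_i(A\sigma^\mu(\tau'))_i-m^\mu(\tau)\cdot A\sigma^\mu(\tau')$$
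is differentiable at $\tau$ and has a minimum there. Applying (3) to $m$ gives
$$\dot H=\sum_\mu\pi_\mu\, m^\mu\cdot A\Big(\sum_\nu w^{\mu\nu}m^\nu-\sigma^\mu\Big)=-H.$$
Convergence to the set of equilibria follows by compactness. □

If only $\bar W$ is reversible, Proposition 1 still applies to paths on which merged agents have equal states, since these are paths of $\bar W$. We next show that such a network cannot be universal.

**Lemma 1.** *If $W$ is universal, there are a game, a number $\eta>0$ and a nonempty open set of states from which no $\eta$-path ever visits an $\eta$-equilibrium.*

*Proof.* Simulate the planar field $F(z)=(\frac14-|z|^2)z+(-z_2,z_1)$ with $\varepsilon=1/100$. By (U2), the open set $\{\alpha\in U:|Z\alpha|>1/4\}$ is nonempty. On $|z|=1/4$ the radial component of $F$ is $3/64>\varepsilon$, so $\eta$-paths from this set keep $|z|>1/4$. There $|F|>1/4$, so $\dot z\neq0$ almost everywhere. A path that reached an $\eta$-equilibrium could be continued as a constant $\eta$-path, which is a contradiction. □

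**Proposition 2.** *If $\bar W$ is reversible, then $W$ is not universal.*

*Proof.* Run the logit dynamic in any game from any state. We show, by induction on the merges, that merged agents have asymptotically equal references, play and states. If $\mu,\mu'$ become twins after the earlier merges, then $\sigma^\mu-\sigma^{\mu'}\to0$. Hence $m^\mu-m^{\mu'}\to0$, and $\alpha^\mu-\alpha^{\mu'}\to0$ by (1).

Put $h_\theta(\sigma)=\theta\log\sum_i e^{(A\sigma)_i/\theta}$ and $H_\theta=\sum_\mu\pi_\mu h_\theta(\sigma^\mu)$, where $\pi$ and the sum refer to $\bar W$. We have
$$\tfrac{d}{d\tau}h_\theta(\sigma^\mu)=m^\mu\cdot A\dot\sigma^\mu,\qquad m^\mu\cdot A\sigma^\mu\ge h_\theta(\sigma^\mu)-\theta\log n.$$
Identity (3) for $\bar W$ now gives $\dot H_\theta\le-H_\theta+\theta\log n+o(1)$ and $\sum_\mu\pi_\mu g^\mu\le H_\theta+o(1)$. For small $\theta$, the path is thus an $\eta$-path that reaches an $\eta$-equilibrium. Lemma 1 completes the proof. □

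## 4 NA-CTFP IS UNIVERSAL ON IRREVERSIBLE NETWORKS

**Theorem 1.** *A network $W$ is universal if and only if its reduction $\bar W$ is irreversible. In particular, if $W$ has no twins, exactly one of the following holds:*

1. *$W$ is reversible, and in every game every NA-CTFP path converges to the set of equilibria.*
2. *$W$ is irreversible and universal.*

By Section 3, it remains to construct simulations when $\bar W$ is irreversible. We work with compact action spaces and pass to a finite game at the end.

### 4.1 Compact Games and Circuits

A *compact game* is a continuous antisymmetric function $A$ on $X\times X$, where $X$ is a compact metric space. Mixed strategies are probability measures. They carry the weak topology, which is metrised by the bounded-Lipschitz norm $\|\cdot\|$. Definitions 1, 3 and 4 carry over, with $Z$ a sum of integrals of continuous functions.

A reference is *regular* if all references near it have a unique best action. Regular references form an open set. Since a limit of $\eta$-best responses with $\eta\to0$ is a best response, compactness gives the following fact.

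> **(C)** On a compact set of regular references, the best action is continuous. As $\eta\to0$, the $\eta$-best responses converge uniformly to the point mass at that action.

A simulation is *regular* if, along all $\eta$-paths from $U$, the references stay in one compact set of regular references.

**Definition 5 (Circuit).** A *circuit* assigns to each $\lambda\in\mathcal N$ a compact metric space $X^\lambda$, a Euclidean space $Y^\lambda$, a continuous *feature* map $\phi:X^\lambda\to Y^\lambda$ and a continuous *cost* $c:X^\lambda\to\mathbb R$. It also specifies an antisymmetric operator $B=(B^{\lambda\nu})$ on $Y=\bigoplus_\lambda Y^\lambda$. Actions in $X^\lambda$ have *label* $\lambda$.

For $y\in Y$, define the *field* and the *value* of label $\lambda$ for agent $\mu$ by
$$\psi^{\mu\lambda}(y)=\sum_\nu w^{\mu\nu}B^{\lambda\nu}y^\nu,\qquad V^{\mu\lambda}(y)=\max_{s\in X^\lambda}\big\{\langle\phi(s),\psi^{\mu\lambda}(y)\rangle-c(s)\big\}.$$
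Let $s^\mu(y)$ be the maximiser in $V^{\mu\mu}(y)$, when it is unique. If every agent were confined to its own label, the mean features would follow
$$\dot y^\mu=\phi(s^\mu(y))-y^\mu. \tag{4}$$
A *$\xi$-solution* is an absolutely continuous curve that satisfies (4) almost everywhere up to an error of norm at most $\xi$.

**Definition 6 (Trap).** A *trap* consists of a compact set $\Omega\subset Y$, an open set $\Omega_0\subset\Omega$ and a number $\xi>0$ such that:

- **(T1)** for each $y\in\Omega$ and each $\mu$, the maximiser over $X^\mu$ is unique for all fields near $\psi^{\mu\mu}(y)$;
- **(T2)** every $\xi$-solution $[0,T]\to\Omega$ that starts in $\Omega_0$ stays in the interior of $\Omega$.

We build circuits from *units*. A unit $j$ is one factor of the action space of its *owner* $o(j)$, and has its own features and cost. In (4), the field on it is $\sum_k w^{o(j)o(k)}B_{jk}y_k$.

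The *product* of circuits is formed by taking products of action spaces, direct sums of features and operators, and sums of costs. Values then add, and a product of traps is a trap with the smallest of their tolerances. Multiplying $B$ and $c$ by a positive constant scales the values and leaves (4) unchanged.

The next lemma removes the confinement to labels. Given an antisymmetric $N\times N$ matrix $R$ and constants $k_\lambda$, define a compact game on $X=\bigsqcup_\lambda X^\lambda$ by
$$A(s,s')=\langle\phi(s),B\phi(s')\rangle+R_{\lambda\lambda'}-c(s)-k_\lambda+c(s')+k_{\lambda'} \tag{5}$$
for $s\in X^\lambda$ and $s'\in X^{\lambda'}$. For a state $\alpha$, put
$$y^\mu(\alpha)=\int_{X^\mu}\phi\,d\alpha^\mu,\qquad e(\alpha)=\max_\mu\alpha^\mu(X\setminus X^\mu).$$

**Lemma 2.** *Suppose that the circuit has a trap, and that for every $y\in\Omega$ and every $\mu$, the quantity*
$$V^{\mu\lambda}(y)+\sum_\nu w^{\mu\nu}R_{\lambda\nu}-k_\lambda \tag{6}$$
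*is maximised only at $\lambda=\mu$. Then there are $\vartheta,\eta>0$ with the following property. Along every $\eta$-path of (5) starting in*
$$U=\{\alpha:\ y(\alpha)\in\Omega_0,\ e(\alpha)<\vartheta\},$$
*the curve $y(\alpha)$ is a $\xi$-solution in $\Omega$, and the references stay in a fixed compact set of regular references.*

*Proof.* Consider the compact sets $C_\vartheta=\{\alpha:y(\alpha)\in\Omega,\ e(\alpha)\le\vartheta\}$. At a state in $C_0$, the best payoff that $\mu$ can obtain with label $\lambda$ is (6), up to a term independent of $\lambda$. Its best action is therefore $s^\mu(y)$. Nearby references give nearby fields, so its reference is regular by (T1) and the strict maximum in (6).

By compactness, for small $\vartheta$ three things hold throughout $C_\vartheta$. All references are regular. Each agent's best action has its own label. The features of the best actions are within $\xi/2$ of $(\phi(s^\mu(y)))_\mu$.

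Fix such a $\vartheta$. By (C), for small $\eta$, every $\eta$-best response at a state of $C_\vartheta$ puts mass less than $\vartheta/2$ on other labels, and the resulting $\dot y$ satisfies (4) within $\xi$.

Now suppose that a path from $U$ lies in $C_\vartheta$ on $[0,T]$. Then $e(\alpha(T))<\vartheta$ by (1), and $y(\alpha(T))$ is interior to $\Omega$ by (T2). So $\alpha(T)$ is interior to $C_\vartheta$, and the path never leaves $C_\vartheta$. □

### 4.2 An Unbalanced Cycle Integrates Any Field

**Lemma 3.** *Let $W$ be irreversible, $F$ inward and $\varepsilon>0$. There are a circuit with a trap, a linear map $z:Y\to\mathbb R^d$ with $z(\Omega)\subset D$, and $\delta>0$, such that every $\xi$-solution in $\Omega$ satisfies $|\dot z-\delta F(z)|\le\delta\varepsilon$.*

*Moreover, for each $z_0\in\operatorname{int}D$ there is a profile in $\prod_\mu X^\mu$, depending continuously on $z_0$, whose features lie in $\Omega_0$ and are mapped to $z_0$.*

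*Proof.* By uniform approximation we may assume that $F$ is a polynomial.

*Step 1: a ring with one neutral mode.* Take a cycle satisfying (2). For $j\in\mathbb Z/\ell$, let $\mu_j$ own a unit whose action and feature is a vector $v_j$ in a large ball of $\mathbb R^d$. Its cost is $|v_j|^2/(2d_j)$, with $d_j>0$. Put $B_{j,j+1}=-B_{j+1,j}=1/(d_jw_j^+)$. All matrices act on the index $j$.

The best response to the means $\bar v$ is $K\bar v$, where
$$(K\bar v)_j=\bar v_{j+1}-q_{j-1}\bar v_{j-1},\qquad q_j=\frac{d_{j+1}w_j^-}{d_jw_j^+}.$$

If all $w_j^-$ are positive, (2) lets us choose the $d_j$ so that all $q_j$ equal one number $q<1$. The eigenvalues of $K$ are then $\zeta-q\bar\zeta$, for $\zeta^\ell=1$. The eigenvalue $1-q$ is simple, has strictly the largest real part, and has constant left and right eigenvectors.

If some $w_j^-$ vanishes, we can make all $q_j$ arbitrarily small. Then $K$ is close to the cyclic shift. Again a simple positive eigenvalue has strictly the largest real part, and its eigenvectors are nearly constant.

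In either case, rescale $B$ so that this eigenvalue is $1$. Its right and left eigenvectors $r,l$, normalised by $lr=1$, satisfy
$$r_2l_\ell-q_1q_\ell r_\ell l_2\neq0. \tag{7}$$

*Step 2: separate reading and writing.* Suppose that $\mu_1$ has a further feature $f\in\mathbb R^d$. Couple it antisymmetrically to the ring by $B_{f2}=k_+B_{12}$ and $B_{f\ell}=k_-B_{1\ell}$. The field on $f$ is
$$h\bar v=(k_+K_{12}\bar v_2+k_-K_{1\ell}\bar v_\ell)/d_1.$$
The response of the ring becomes $K\bar v+g\bar f$, where $g$ has entry $k_+K_{21}$ in position $2$, entry $k_-K_{\ell1}$ in position $\ell$, and zeros elsewhere.

By (7), the map $(k_+,k_-)\mapsto(hr,lg)$ is invertible. Hence there are two couplings with
$$(h_1r,lg_1)=(1,0),\qquad(h_2r,lg_2)=(0,1).$$

Give $\mu_1$ one more unit, with action $u\in D$, features $f_1=u$ and $f_2=F(u)$, and cost $\delta|u|^2/2$. Attach its features by $\delta$ times these two couplings. Equation (4) becomes
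$$\dot{\bar v}=(K-I)\bar v+\delta(g_1\bar f_1+g_2\bar f_2),\qquad \dot{\bar f}_1=u-\bar f_1,\qquad \dot{\bar f}_2=F(u)-\bar f_2 .$$
Put $z=l\bar v$ and $n_0=\bar v-rz$. Then $u$ maximises
$$-\tfrac12|u-z|^2+u\cdot h_1n_0+F(u)\cdot h_2n_0 .$$
For small $n_0$ this function is strongly concave, also under small changes of the field. For $z\in D$, comparison with the choice $u=z$ gives $|u-z|=O(|n_0|)$.

*Step 3: the trap.* Put $n_1=\bar f_1-z$, $n_2=\bar f_2-F(z)$ and $\xi=\delta^2$. While $z\in D$ and the $n_i$ are small, every $\xi$-solution satisfies
$$\begin{aligned}\dot z&=\delta F(z)+\delta n_2+O(\delta^2),\\ \dot n_0&=(K-I)n_0+O(\delta),\\ \dot n_i&=-n_i+O(|n_0|)+O(\delta)\qquad(i=1,2),\end{aligned}$$
with constants independent of $\delta$. We take the balls in Step 1 large enough that their constraints do not bind in this region.

On $\ker l$, all eigenvalues of $K-I$ have negative real part. Measure $n_0$ in a Euclidean norm in which this linear flow strictly contracts, and let
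$$\Omega=\{|z|\le1,\ |n_0|\le C_1\delta,\ |n_1|\le C_2\delta,\ |n_2|\le C_2\delta\}.$$
Choose $C_1$ large, then $C_2$ large, then $\delta$ small. Each of the four norms then strictly decreases whenever it is near its bound. For $|z|$, this uses that $F$ is inward.

Thus $\Omega_0=\operatorname{int}\Omega$ gives a trap, on which $|\dot z-\delta F(z)|=O(\delta^2)\le\delta\varepsilon$. The required profile is $v=rz_0$, $u=z_0$. □

### 4.3 Sustaining an Oscillation on an Edge

We must now make the agents prefer their own labels.

**Remark 2.** The static terms in (6) do not always suffice. Suppose that on $W_p$ an antisymmetric $3\times3$ matrix makes action $\mu$ a strict best response for every agent $\mu$. Averaging over rotations gives a multiple of rock–paper–scissors with the same property. Up to a common nonzero factor, an agent's own action then earns $2p-1$, and the other two earn $1-p$ and $-p$. This is impossible for $p\in[\frac13,\frac23]$. □

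Call $\{\mu,\nu\}$ *two-way* if $w^{\mu\nu}w^{\nu\mu}>0$, allowing $\mu=\nu$. In this subsection, features are complex numbers, with inner product $\operatorname{Re}(\bar v\psi)$. A skew-Hermitian matrix $B$ is then an antisymmetric real operator. We write $K(B)_{jk}=w^{o(j)o(k)}B_{jk}$.

**Lemma 4.** *Let $W$ be irreversible and $\{\mu,\nu\}$ two-way. There are finitely many units, including $\mathsf p$ owned by $\mu$ and $\mathsf q$ owned by $\nu$, and a continuous family $(B_\theta)_{\theta\ge0}$ of skew-Hermitian matrices, such that:*

1. *In rows $\mathsf p$ and $\mathsf q$ of $B_0$, the nonzero entries are exactly those in positions $\mathsf{pq}$ and $\mathsf{qp}$.*
2. *For small $\theta>0$, the matrix $K(B_\theta)$ has a simple eigenvalue $\zeta_\theta$ whose real part is positive and larger than that of every other eigenvalue.*
3. *As $\theta\to0$, we have $\zeta_\theta\to i$, and suitable eigenvectors $r_\theta$ converge to a vector $r_0$ with support $\{\mathsf p,\mathsf q\}$.*

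*Proof. Step 1: a chain.* Form a walk that begins $\nu,\mu,\nu$, travels to an unbalanced cycle, goes round it many times and returns to $\nu$. With enough turns, its forward product of weights exceeds its backward product. Traverse this walk twice, so that it has an odd number $L$ of vertices, counted with repetition.

Let these vertices own units $1,\dots,L$. Choose $B_{j,j+1}=-B_{j+1,j}>0$, with all other entries zero. Let $T=K(B)$, $\chi(\zeta)=\det(\zeta-T)$ and $G(\zeta)=(\zeta-T)^{-1}$. Since $T$ is tridiagonal,
$$G_{1L}=\Pi_+/\chi,\qquad G_{L1}=\Pi_-/\chi,$$
where $\Pi_+=\prod_jT_{j,j+1}$ and $\Pi_-=\prod_jT_{j+1,j}$ satisfy $\Pi_+>\Pi_-\ge0$.

The functions $\chi$, $G_{11}$ and $G_{LL}$ depend only on the products $T_{j,j+1}T_{j+1,j}\le0$. They therefore agree with those of a real antisymmetric tridiagonal matrix $\tilde T$ with the same products. It follows that $\chi$ is odd and has imaginary roots. It also follows that $G_{11}$ and $G_{LL}$ have only simple poles, and take imaginary values on the imaginary axis.

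The matrix $\tilde T$ splits into tridiagonal blocks with nonzero off-diagonal entries, each of which has simple spectrum. By rescaling $B$ block by block, we make every nonzero root of $\chi$ simple. There is at least one such root, because the first edge is two-way.

*Step 2: removing the multiple pole at zero.* Let $T_1$ be the direct sum of copies $t_0T,\dots,t_LT$. Choose $t_k>0$ so that no two copies share a nonzero eigenvalue. The pole of $1/\chi$ at zero has order at most $L$. Hence there are real numbers $a_0,\dots,a_L$, not all zero, for which
$$g(\zeta)=\sum_{k=0}^L\frac{a_k}{t_k\,\chi(\zeta/t_k)}$$
has no pole at zero. The function $g$ is odd and has only simple poles. It is not identically zero, because its nonzero poles cannot cancel. After scaling all $t_k$ by a common factor, we may assume that $\pm i$ are not eigenvalues of $T_1$ and that $g(i)\neq0$.

For $\gamma\in\mathbb C$, let $x$ be the vector whose first and last entries in copy $k$ are $1$ and $\gamma a_k$, and whose other entries vanish. Then
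$$f(\zeta):=x^*(\zeta-T_1)^{-1}x=f_0(\zeta)+(\gamma\Pi_++\bar\gamma\Pi_-)\,g(\zeta).$$
Here $f_0$ collects the diagonal terms, so it has only simple poles and is imaginary on the imaginary axis. Since $\Pi_+>\Pi_-\ge0$, the coefficient of $g$ can be made any complex number. Choose it to be $-2/g(i)$. Then $f$ has only simple poles, and
$$\operatorname{Re}f(i)=-2,\qquad\operatorname{Re}f(-i)=2 .$$

*Step 3: many detuned copies.* Fix a small interval around $1$, and take $M$ distinct numbers $b_1,\dots,b_M$ in it. Put $T_2=\bigoplus_k b_kT_1$ and $\hat x=\bigoplus_k\sqrt{b_k}\,x$, so that
$$\hat f(\zeta):=\hat x^*(\zeta-T_2)^{-1}\hat x=\sum_k f(\zeta/b_k).$$
The interval can be chosen, independently of $M$, so that:

- the summands share no nonzero pole;
- the spectrum of $T_2$ stays a fixed distance from $\pm i$;
- $\operatorname{Re}\hat f(i)\le-M$ and $\operatorname{Re}\hat f(-i)\ge M$.

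Add the units $\mathsf p,\mathsf q$, and put $b=(w^{\mu\nu}w^{\nu\mu})^{-1/2}$. Keep the couplings that produce $T_2$, and for each unit $j$ of $T_2$ set
$$B_{\mathsf{pq}}=-B_{\mathsf{qp}}=b,\qquad B_{\mathsf pj}=\sqrt\theta\,b\,\overline{\hat x_j},\qquad B_{j\mathsf p}=-\sqrt\theta\,b\,\hat x_j .$$
This defines $B_\theta$. The vector $\hat x$ is supported on units owned by $\nu$, so a Schur complement gives
$$\det(\zeta-K(B_\theta))=\det(\zeta-T_2)\,\big(\zeta^2+1+\theta\zeta\hat f(\zeta)\big).$$

Let $P$ be the monic polynomial whose roots are the nonzero poles of $\hat f$, each taken once. The eigenvalues of $K(B_\theta)$ are the roots of $\det(\zeta-T_2)/P$, which are imaginary and independent of $\theta$, together with the roots of the monic polynomial $P\cdot(\zeta^2+1+\theta\zeta\hat f)$.

At $\theta=0$ the latter roots are simple and imaginary. Their derivatives in $\theta$ are
$$-\tfrac12\hat f(\pm i)\ \text{ at }\pm i,\qquad -\frac{\zeta_*\operatorname{Res}_{\zeta_*}\hat f}{\zeta_*^2+1}\ \text{ at a root }\zeta_*\text{ of }P .$$
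The derivative at $i$ has real part at least $M/2$, and the derivative at $-i$ has negative real part. The others are bounded independently of $M$, since each pole belongs to just one summand.

Fixing $M$ large proves the second claim. The third holds because $i$ is a simple eigenvalue of $K(B_0)$ and belongs to the block $\{\mathsf p,\mathsf q\}$. □

We now turn this growing mode into a stable oscillation. Although the game is zero-sum, the values it creates are those of a common-interest payoff.

**Lemma 5.** *Let $W$ be irreversible, $\{\mu,\nu\}$ two-way, and $h,\varepsilon'>0$. There is a circuit with a trap such that, on $\Omega$,*
$$\Big|V^{\kappa\lambda}-h\big(\mathbf 1_{\lambda=\mu}\,w^{\kappa\nu}+\mathbf 1_{\lambda=\nu}\,w^{\kappa\mu}\big)\Big|<\varepsilon'\qquad\text{for all }\kappa,\lambda\in\mathcal N. \tag{8}$$
*Moreover, $\Omega_0$ contains the mean features of a mixed profile in which each agent uses only its own label.*

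*Proof.* Apply Lemma 4, and scale the eigenvectors so that $|(B_0)_{\mathsf{pq}}\,r_{0,\mathsf p}\,r_{0,\mathsf q}|=h$. For small $\theta$, put $a=\operatorname{Re}\zeta_\theta$ and
$$B=B_\theta/a,\qquad K=K(B),\qquad\Lambda=\zeta_\theta/a=1+i\omega,\qquad r=a\,r_\theta,\qquad\rho_j=|\Lambda r_j| .$$
Note that $\omega\ne0$. The factors of $a$ cancel in
$$\sum_{j:\,o(j)=\lambda}\rho_j\Big|\sum_kw^{\kappa\,o(k)}B_{jk}r_k\Big|=|\zeta_\theta|\sum_{j:\,o(j)=\lambda}|r_{\theta,j}|\,\Big|\sum_kw^{\kappa\,o(k)}(B_\theta)_{jk}r_{\theta,k}\Big|. \tag{9}$$
As $\theta\to0$, this tends to the target value in (8). Fix $\theta$ so that the error is below $\varepsilon'/2$.

Let unit $j$ have action and feature $v\in\mathbb C$, subject to $\big||v|-\rho_j\big|\le\varepsilon''$. For $\beta\in(0,1)$, give it the cost
$$\tfrac12(|v|^2-\rho_j^2)+\frac{\beta}{2(1-\beta)}(|v|-\rho_j)^2 .$$
Against a field $\psi$ with $|\psi|$ near $\rho_j$, its unique best action is
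$$\Phi_j(\psi)=(1-\beta)\psi+\beta\rho_j\,\psi/|\psi|,$$
where the last term is omitted if $\rho_j=0$. Equation (4) is therefore $\dot y=\Phi(Ky)-y$ near the periodic orbit $y=e^{i\omega\tau}r$, and is smooth there.

In rotating coordinates the equation is $\dot y=\Phi(Ky)-\Lambda y$. The plane $\{y=\zeta r:\zeta\in\mathbb C\}$ is locally invariant, and on it
$$\dot\zeta=\beta\Lambda(\zeta/|\zeta|-\zeta).$$
The Jacobian at $r$ thus has eigenvalues $0$ and $-\beta$ on this plane. On the quotient by the plane, it tends to $K-\Lambda$ as $\beta\to0$. By Lemma 4, all eigenvalues of this limit have negative real part.

Fix $\beta$ small. All Floquet multipliers of the orbit but one then lie strictly inside the unit circle, so the orbit is asymptotically stable [5, Chapter 13].

Any sufficiently small compact neighbourhood $\Omega$ of the orbit now supports a trap. Indeed, choose $\varrho>0$ and $T$ so that solutions starting within $\varrho$ of the orbit stay in a compact subset of $\operatorname{int}\Omega$, and are within $\varrho/3$ of the orbit at time $T$. By Gronwall's inequality, for small $\xi$ the $\xi$-solutions stay in $\operatorname{int}\Omega$ on $[0,T]$ and end within $\varrho/2$. Iterating proves (T2), with $\Omega_0$ the open $\varrho$-neighbourhood of the orbit.

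The cost vanishes on $|v|=\rho_j$. Hence $V^{\kappa\lambda}$ tends uniformly to (9) as $\varepsilon''\to0$ and $\Omega$ shrinks to the orbit, which gives (8). Finally, $r\in\Omega_0$, and each $r_j$ is the mean of a distribution on the circle of radius $\rho_j\ge|r_j|$. □

### 4.4 Proof of Theorem 1

Let $\bar W$ be irreversible, and fix $F$ and $\varepsilon$.

*Step 1: networks without twins.* Suppose first that $W=\bar W$. For each two-way pair, take the circuit of Lemma 5 with
$$h=\tfrac12(w^{\mu\nu}+w^{\nu\mu})\ \text{ if }\mu\ne\nu,\qquad h=\tfrac12w^{\mu\mu}\ \text{ if }\mu=\nu .$$
Put $R_{\mu\nu}=\frac12(w^{\mu\nu}-w^{\nu\mu})$ on two-way pairs, and $R_{\mu\nu}=w^{\mu\nu}-w^{\nu\mu}$ on all other pairs. Put $k_\lambda=\frac12|w^\lambda|^2$.

For the product of these circuits, the quantity (6) equals, up to the errors in (8),
$$\sum_\nu w^{\mu\nu}\Gamma_{\lambda\nu}-\tfrac12|w^\lambda|^2,\qquad\text{where }\ \Gamma_{\lambda\nu}=\begin{cases}w^{\lambda\nu}&\text{if }w^{\lambda\nu}>0,\\-w^{\nu\lambda}&\text{if }w^{\lambda\nu}=0.\end{cases}$$
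Since $\Gamma_{\lambda\nu}\le w^{\lambda\nu}$, this is at most the quadratic score
$$w^\mu\cdot w^\lambda-\tfrac12|w^\lambda|^2=\tfrac12|w^\mu|^2-\tfrac12|w^\mu-w^\lambda|^2,$$
with equality for $\lambda=\mu$. Before errors, every agent thus prefers its own label by a margin of at least $\frac12\min_{\lambda\ne\mu}|w^\mu-w^\lambda|^2>0$.

Make the errors in (8) sum to less than a quarter of this margin. Take a further product with the circuit of Lemma 3, scaled so that its values on its trap are also below a quarter of the margin in absolute value.

Lemma 2 now applies. With $Z\alpha=z(y(\alpha))$, it gives (U1) and regularity. For (U2), let $E(z)$ combine the fixed mixed profiles of Lemma 5 with the profile of Lemma 3 for $z_0=(1-\varepsilon/2)z$. We have obtained a regular simulation by a compact game.

*Step 2: restoring twins.* Suppose that merging $\mu'$ into $\mu$ turns $W$ into $W'$, and that $W'$ has a regular simulation. Let $U'$, $\eta'$ and $C'$ be its open set, its tolerance and its compact set of regular references. We show that the same game gives a regular simulation on $W$.

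Choose $\vartheta>0$ so that the closed $\vartheta$-neighbourhood $C$ of $C'$ consists of regular references, and so that moving a reference by at most $\vartheta$ changes every payoff by at most $\eta'/4$. By (C), choose $\eta\le\eta'/2$ so that any two $\eta$-best responses to one reference in $C$ are within $\vartheta/2$ of each other.

Write $\alpha'$ for $\alpha$ with agent $\mu'$ deleted, and put
$$U=\{\alpha:\ \alpha'\in U',\ \|\alpha^\mu-\alpha^{\mu'}\|<\vartheta\}.$$
Consider an $\eta$-path from $U$. As long as $\|\alpha^\mu-\alpha^{\mu'}\|\le\vartheta$, the references under $W$ and $W'$ differ by at most $\vartheta$. So $\alpha'$ is an $\eta'$-path of $W'$, and the references under $W$ lie in $C$. The twins have the same reference, hence $\|m^\mu-m^{\mu'}\|\le\vartheta/2$. By (1), their states never reach distance $\vartheta$.

Thus (U1) and regularity hold on $W$, with $Z$ evaluated at $\alpha'$. For (U2), give $\mu'$ the same state as $\mu$. By induction, the simulation on $\bar W$ lifts to $W$.

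*Step 3: a finite game.* Restrict the compact game to a finite, sufficiently dense set $S\subset X$. This gives an antisymmetric matrix. By uniform continuity, its $\eta/2$-paths are $\eta$-paths of the compact game. So (U1) holds from the states of $U$ supported on $S$, and these form a relatively open set.

A partition of unity subordinate to small balls around the points of $S$ maps measures on $X$ continuously to measures on $S$. It moves every measure by at most the radius of the balls. Since $E(D)$ is a compact subset of $U$, composing $E$ with this map preserves (U2) when $S$ is dense enough. □

## 5 NON-CONVERGENCE, NOISE AND CHAOS

### 5.1 Non-convergence Survives Small Noise

The experiments of [12] suggest that noise can break cycles. Theorem 1, Lemma 1 and Remark 1 together show that small noise need not do so, even in zero-sum games.

**Corollary 1.** *If $\bar W$ is irreversible, there are a game, a nonempty open set of initial states and $\eta>0$ such that, along every NA-CTFP path from that set, some agent has gap greater than $\eta$ at every time. The same holds for each perturbed process in Remark 1.*

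### 5.2 Chaos

**Corollary 2.** *If $\bar W$ is irreversible, there are a game, a linear map $Z$ into $\mathbb R^3$, a disc $\Sigma\subset\mathbb R^3$ and disjoint compact sets $Q_0,Q_1\subset\Sigma$ with the following property. For every binary sequence $(i_k)$, there is an NA-CTFP path for which the $k$-th crossing of $\Sigma$ by $Z\alpha$ lies in $Q_{i_k}$. This remains true after all sufficiently small perturbations of the payoffs and weights.*

*Proof.* Suspend Smale's horseshoe [17] to a flow of angular speed one on a solid torus inside $D\subset\mathbb R^3$, and extend it to a smooth inward field. A cross-section $\Sigma$ contains a square $Q$ with two disjoint vertical strips $Q_0,Q_1$. The return map sends each strip strictly between the top and bottom of $Q$, and sends its two vertical sides strictly beyond opposite sides of $Q$.

Call an arc *crossing* if it runs inside $Q$ from its left side to its right side. For each $i$, a crossing arc has a subarc in $Q_i$ whose image contains a crossing arc. This remains true when the image is perturbed by a uniformly small amount.

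Simulate the field with small $\varepsilon$, and run the logit dynamic at a small temperature. Its solutions depend continuously on the initial state. By (U1) and Gronwall's inequality, their projections starting in $Q$ return to $\Sigma$ transversally and follow the return map up to a uniformly small error. By (U2), there is an arc of initial states in $E(D)$ whose projections first meet $\Sigma$ in a crossing arc. Choosing nested subarcs gives a logit path with itinerary $(i_k)$.

Now let the temperature tend to zero. A subsequence of these paths converges locally uniformly. The limit is an NA-CTFP path, because the best-response correspondence has closed graph and convex values [2]. The angular speed is bounded below and the $Q_i$ are closed, so the limit has the same itinerary. By Remark 1, the argument applies unchanged to nearby payoffs and weights. □

### 5.3 Choosing Weights on a Given Graph

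**Corollary 3.** *Consider the networks whose weights are positive exactly on the edges of a connected simple undirected graph. If the graph is a tree, or if each agent weights its neighbours equally, NA-CTFP converges in every game. If the graph has a cycle, Lebesgue-almost every choice of weights is universal.*

*Proof.* A closed walk in a tree uses each edge equally often in both directions, so Kolmogorov's criterion holds. Equal weights are reversible, with $\pi$ proportional to the degrees. Proposition 1 applies in both cases.

Suppose that the graph has a cycle. For almost all weights, the only twins are leaves with a common neighbour, and merging them creates no further twins. The weights on the cycle are unchanged by these merges. Outside a null set, their forward and backward products differ, and Theorem 1 applies. □

## 6 CONCLUDING REMARKS

On strongly connected networks without twins, reversibility is exactly the condition under which Fictitious Play keeps its zero-sum guarantee. Without it, the agents' states can approximate arbitrary dynamics, even though the agents are identical and, in the absence of self-loops, have no regret [12]. The triangle $W_p$ converges in every game at $p=1/2$ and is universal for every other $p$.

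The result has limits. Our games are large, and we have not bounded the number of actions. The simulated motion is slowed by the factor $\delta$. It occurs from an open set of initial states, which cannot be the whole state space: agents who start together and break ties alike reproduce ordinary zero-sum FP. It remains open whether convergence can fail from almost every initial state, and whether identical agents with a symmetric payoff matrix obey a similar dichotomy.
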